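# FICTITIOUS INTERMEDIATE POINTS IN QUADRATIC ORDER CONDITIONS: THE ANALYTIC AND THE SMOOTH CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an optimal control problem with intermediate constraints and regular mixed equality constraints, one may add intermediate points on which the problem does not depend. Let the reference control be continuous between the original points. Then the notion of extended weak minimum stays the same, but the quadratic necessary condition formally becomes stronger. We prove that if the control system and the mixed constraints are real analytic, then neither fictitious points nor arbitrary variations of time strengthen this condition or raise the index of the second variation. No further regularity of the control, normality, or strengthened Legendre condition is required. For $C^\infty$ data this is false: we give a family of scalar problems with a strictly convex integrand in which every additional point improves the test.

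## 1. Introduction

Consider problem $A$ of Dmitruk and Kaganovich [8]:
$$
\dot x=f(t,x,u),\qquad g(t,x,u)=0,\qquad \eta(p)=0,\qquad \varphi_i(p)\le0\ \ (i\ge1),\qquad \varphi_0(p)\to\min .
$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^r$, $g\in\mathbb R^d$, the times $t_0<\dots<t_\nu$ may vary, and
$$p=\big((t_0,x(t_0)),\dots,(t_\nu,x(t_\nu))\big).$$
Fix an admissible process $(x^0,u^0)$. Denote its times simply by $t_k$ and its vector $p$ by $p^0$, and put $\Delta_k=[t_{k-1},t_k]$, $\Delta=[t_0,t_\nu]$. Our standing assumptions are:

A1) $f,g$ are of class $C^2$ on an open set $\mathcal Q$, and the finitely many functions $\varphi_i,\eta_j$ are twice differentiable near $p^0$;

A2) $g_u$ has rank $d$ wherever $g=0$;

A3) $u^0$ extends continuously from the interior of each $\Delta_k$ to $\Delta_k$, and the corresponding graph of $(x^0,u^0)$ lies in $\mathcal Q$.

An extended weak minimum is a minimum with respect to small shifts of the $t_k$ and uniformly small changes of $x,u$ between them [8, Definition 1.6].

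To show that the Pontryagin function vanishes, the authors of [8] insert extra intermediate points that enter neither the cost nor the constraints. We call such points *fictitious*. By A3 they do not affect the notion of minimum. The same device can be applied to the quadratic necessary condition of [8], where each new point enlarges the critical cone. We ask whether this gives anything new.

If $u^0$ is smooth, it does not. A variation $\theta(t)$ of time can then be replaced by the variation $-\theta\dot u^0$ of the control (see Remark 1). But a continuous optimal control may be nowhere differentiable, even for polynomial data. For instance, every continuous unit vector $u(t)\in\mathbb R^2$ minimizes $\int(|u|^2-1)^2dt$.

The answer depends on the class of the data. Consider the hypotheses

**(an)** $f$ and $g$ are real analytic;

**(ac)** $u^0$ is absolutely continuous on each $\Delta_k$.

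Under either of them, fictitious points add nothing (Theorem 5.4). Moreover, variations of time leave the index of each second variation unchanged (Corollary 5.2). The substantial case is (an), where we assume nothing about $u^0$ beyond A3.

For $C^\infty$ data, on the other hand, the conditions with $0,1,2,\dots$ fictitious points can form a strictly increasing hierarchy. In our example the hierarchy converges to the true threshold of optimality (Theorem 6.1).

## 2. Quadratic conditions with fictitious points

We first recall the conditions of [8, Theorems 3.3 and 5.1]. For $\lambda=(\alpha,\beta,\psi_t,\psi_x,m)$ put
$$H=\psi_xf+\psi_t,\qquad \overline H=H-mg,\qquad l=\alpha\varphi+\beta\eta .$$
Let $\Lambda$ be the set of all $\lambda$ with the following properties:

a) $\alpha\ge0$, $|\alpha|+|\beta|=1$, and $\alpha_i\varphi_i(p^0)=0$ for $i\ge1$;

b) on each $\Delta_k$ one has $\dot\psi_t=-\overline H_t$, $\dot\psi_x=-\overline H_x$, $\overline H_u=0$, and $\int_{\Delta_k}H\,dt=0$;

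c) the function $(\psi_t,\psi_x)$, extended by zero outside $\Delta$, jumps at each $t_k$ by the gradient of $l$ with respect to $(t_k,x(t_k))$.

By A2, the pair $(\alpha,\beta)$ determines the other components linearly. Hence the cone generated by $\Lambda$ is polyhedral.

Let $W$ be the space of variations $\bar w=(\bar z,\bar t,\bar x,\bar u)$ such that $\bar z,\bar u\in L_2(\Delta)$, the functions $\bar t,\bar x$ are absolutely continuous, and
$$
\dot{\bar t}=\bar z,\qquad \dot{\bar x}=f_t\bar t+f_x\bar x+f_u\bar u+\bar zf,\qquad g_t\bar t+g_x\bar x+g_u\bar u=0 .
$$
Write $\bar p=(\bar t(t_k),\bar x(t_k))_{k=0}^\nu$. The critical cone $\mathcal K\subset W$ is given by $\eta'(p^0)\bar p=0$ and $\varphi_i'(p^0)\bar p\le0$ for $i=0$ and all active $i$. The second variation is
$$
\Omega[\lambda](\bar w)=l''(\bar p,\bar p)-\int_\Delta\Big(\overline H''\big((\bar t,\bar x,\bar u),(\bar t,\bar x,\bar u)\big)+2\bar z\,(\overline H_t\bar t+\overline H_x\bar x)\Big)dt. \tag{1}
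$$
A quadratic form and its bilinear form are denoted by the same letter. The *index* of a form is the supremum of the dimensions of subspaces on which it is negative definite.

Let $\Theta$ be a finite set of fictitious points. Let $W_\Theta\subset W$ consist of the variations with $\bar z$ constant between consecutive points of $\{t_k\}\cup\Theta$. Let $\Lambda_\Theta\subset\Lambda$ be defined by requiring $\int H\,dt=0$ on each of these smaller intervals. Applied with the points $\Theta$ added, Theorem 5.1(a) of [8] says that an extended weak minimum satisfies
$$
\Lambda_\Theta\neq\varnothing,\qquad \max_{\lambda\in\Lambda_\Theta}\Omega[\lambda](\bar w)\ge0\quad\text{for all }\bar w\in\mathcal K\cap W_\Theta. \tag{$C_\Theta$}
$$
The original condition is $(C_\varnothing)$.

**Reduction on one interval.** Fix $\Delta_k=[a,b]$. Choose a matrix $N(t)$ that completes $g_u$ along the process to an invertible square matrix. A continuous one exists, so by approximation there is a polynomial one. The map
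$$(t,x,u)\mapsto(t,x,g(t,x,u),N(t)u)$$
is injective on the compact graph of the process and is a local diffeomorphism at its points. It is therefore a diffeomorphism near this graph. Thus $g=0$ is solved there by $u=U(t,x,u')$, where $u'=N(t)u$.

Take $u'$ as the new control. The linearized mixed constraint says exactly that $\bar u=U'\cdot(\bar t,\bar x,\bar u')$. The new Pontryagin function equals $\overline H(t,x,U)$ for any value of $m$. Since $\overline H_u=0$, the chain rule shows that b) and the integrand of (1) are preserved. So are (an) and (ac).

Finally, we include $t$ among the components of $x$. On $[a,b]$ we then have a system $\dot x=f(x,u)$ without constraints, with $H=\psi f$ and $H_u=0$ along the process. A variation $\omega=(\bar z,\bar x,\bar u)$ on $[a,b]$ satisfies $\dot{\bar x}=f_x\bar x+f_u\bar u+\bar zf$. Its contribution to (1) is
$$
J(\omega)=-\int_a^b\big(H_{xx}(\bar x,\bar x)+2H_{xu}(\bar x,\bar u)+H_{uu}(\bar u,\bar u)+2\bar zH_x\bar x\big)dt .
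$$
We call $\omega$ *polynomial* if $\bar z$ and $\bar u$ are polynomials.

We use the symplectic notation of [4]. Put
$$q=(x,\psi),\quad X=(f,-H_x),\quad R=-H_{uu},\quad \sigma\big((x,\psi),(x',\psi')\big)=\psi'x-\psi x'.$$
Then $\dot q=X$ and $\sigma(X,\cdot)=H_q$. The solution of $\dot\Phi=X_q\Phi$, $\Phi(a)=\mathrm{Id}$, preserves $\sigma$. Complete each variation to $\bar q=(\bar x,\bar\psi)$ by
$$\dot{\bar q}=X_q\bar q+X_u\bar u+\bar zX,\qquad\bar\psi(a)=0 .$$

For a polynomial variation $\omega_1$ define
$$
Y=\Phi^{-1}X(q,u),\qquad L=\sigma(\bar q_1,X(q,u))-H_u(q,u)\bar u_1 .
$$
We regard these as functions of $u$ and of the parameters $q,\Phi,\bar q_1,\bar u_1$, which are $C^1$ in $t$. Let $D$ denote differentiation in $t$ through the parameters only, with $u$ frozen.

**Lemma 2.1.** *Along the process,*
$$DH=0,\qquad DY=0,\qquad DL=0,\qquad (DH_u)e=\sigma(Y_ue,Y)\quad\text{for all }e. \tag{2}$$
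*If a variation $\omega$ has $\bar x(a)=0$, then $\zeta=\Phi^{-1}\bar q$ satisfies $\dot\zeta=Y_u\bar u+\bar zY$, $\zeta(a)=0$, and*
$$J(\omega)=\bar\psi(b)\bar x(b)+\int_a^b\big(R(\bar u,\bar u)+\sigma(\zeta,\dot\zeta)\big)dt, \tag{3}$$
$$J(\omega_1,\omega)=\bar\psi_1(b)\bar x(b)+\int_a^b(L_u\bar u+\bar zL)\,dt. \tag{4}$$

*Proof.* We have $DH=\sigma(X,X)=0$ and $DY=\Phi^{-1}(X_qX-X_qX)=0$. Also $(DH_u)e=\sigma(X_ue,X)=\sigma(Y_ue,Y)$. Next,
$$DL=\sigma(X_q\bar q_1+X_u\bar u_1+\bar z_1X,X)+\sigma(\bar q_1,X_qX)-\sigma(X_u\bar u_1,X)-H_u\dot{\bar u}_1 .$$
This vanishes because $H_u=0$ and $\sigma(X_q\,\cdot,\cdot)+\sigma(\cdot,X_q\,\cdot)=0$.

For any two variations, differentiation of $\bar\psi_1\bar x$ gives
$$J(\omega_1,\omega)=\bar\psi_1(b)\bar x(b)+\int_a^b\big(R(\bar u_1,\bar u)+\sigma(\bar q_1,X_u\bar u+\bar zX)\big)dt .$$
This is (4), and for $\omega_1=\omega$ it is (3). ∎

## 3. Lemmas on monotonicity and on analytic functions

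The first lemma is a classical fact of real analysis, cf. [14]. Derivatives of a function restricted to a set are taken along that set.

**Lemma 3.1.** *Let $\gamma$ be continuous on an interval. Suppose that the interval is a countable union of sets $A$ such that $\gamma|_A$ is Lipschitz and has nonpositive derivative at almost every point of $A$. Then $\gamma$ is nonincreasing.*

*Proof.* Suppose that $s_0<s_1$ and $\gamma(s_0)<\gamma(s_1)$. For each value in $(\gamma(s_0),\gamma(s_1)]$ take the first time after $s_0$ at which it is attained. On the set $T$ of these times $\gamma$ is increasing. Hence a Lipschitz extension of $\gamma|_A$ has zero derivative almost everywhere on $T\cap A$, so $\gamma(T\cap A)$ is a null set. But $\gamma(T)$ is an interval, a contradiction. ∎

Below, "subanalytic" means globally subanalytic. Such sets are closed under first order definitions and admit subanalytic selections. A subanalytic subset without interior points in a subanalytic manifold has closure of smaller dimension. See [10] for these facts. We also need the following two.

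*Cell decomposition* [10]. A subanalytic set in a space of pairs $(q,u)$ is a finite union of subanalytic sets of the form
$$S=\{(P(c),U(c,\xi)):\ (c,\xi)\in O\}. \tag{5}$$
Here $O$ is open, $P$ and $U$ are analytic, $c$ consists of some of the coordinates of $q$, and $\xi$ consists of some of the coordinates of $u$. We call any such set a *cell*. The vectors in the range of $U_\xi$ are called *vertical*.

*Puiseux's theorem with parameters* [13]. Let $\Gamma$ be a bounded subanalytic map on $O\times(0,1)$, where $O$ is open and nonempty. Then there are a ball $O'\subset O$, an integer $j\ge1$ and $\rho_0>0$ such that $\Gamma(\cdot,\rho^j)$, $0<\rho<\rho_0$, extends analytically to $O'\times(-\rho_0,\rho_0)$.

The next lemma is an envelope formula, close to the projection formula of [7].

**Lemma 3.2.** *Let $G(\pi,\xi)$ be analytic on an open set, and let $\pi(s)$ be Lipschitz. Suppose that $G_\xi(\pi(s),\xi(s))=0$ for $s\in A$, where $\xi(s)$ is an arbitrary function. Then $A$ is a countable union of sets on each of which $G(\pi(s),\xi(s))$ is Lipschitz and has derivative $G_\pi\pi'$ almost everywhere.*

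*Proof.* The set $\{G_\xi=0\}$ is a countable union of cells in the space of pairs $(\pi,\xi)$. Each cell is a countable union of pieces parametrized by products of two closed balls. On a piece, $G$ does not depend on the second parameter. It therefore equals an analytic function $\hat G(c)$, and $\hat G'(c)=G_\pi P'(c)$.

Consider the set of $s\in A$ belonging to one piece. On it $c(s)$ is Lipschitz and $\pi(s)=P(c(s))$. So $\pi'=P'(c)c'$ at every nonisolated point where $\pi$ is differentiable. The assertion follows. ∎

**Corollary 3.3.** *Under (an) or (ac), $H\equiv0$ for every $\lambda\in\Lambda$. Hence $\Lambda_\Theta=\Lambda$ for every $\Theta$.*

*Proof.* We have $H_u=0$ and $DH=0$. So $H$ is constant on $\Delta_k$: by the chain rule under (ac), and by Lemmas 3.2 and 3.1 applied to $\pm H$ under (an). The constant is zero by b). ∎

Suppose that $h_u=0$ on a cell. Then $h_{uu}e=0$ for every vertical $e$. We need this degeneracy to persist at nearby critical points, with an error controlled by the change of $q$ *alone*. The proof is a wing argument, as in the theory of regular stratifications.

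**Lemma 3.4.** *Let $h(q,u)$ be analytic near a compact subanalytic set $Z$ on which $h_u=0$. Then $Z$ is a finite union of cells $S$ with the following property. For every $(q_0,u_0)\in S$, every vertical vector $e$ at this point and every $\varepsilon>0$, there is $C>0$ such that each $(q,u)\in Z$ within distance $1/C$ of $(q_0,u_0)$ admits a vector $e'$ with*
$$|e'-e|\le\varepsilon,\qquad |h_{uu}(q,u)e'|\le C|q-q_0| .$$

*Proof.* Let $S\subset Z$ be a cell (5). The set of its points at which the property fails is subanalytic. It suffices to show that this set has no interior points in $S$. We can then remove its closure from $S$ and treat the removed part by induction on dimension.

Suppose the contrary, and shrink $S$ so that the property fails at all its points. Select subanalytically a vertical vector $e(c,\xi)$, a number $\varepsilon(c,\xi)>0$, and points $\Gamma(c,\xi,\delta)=(\Gamma_q,\Gamma_u)\in Z$ for $0<\delta<1$. They are chosen so that $\Gamma$ is within distance $\delta$ of $(P(c),U(c,\xi))$ and
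$$|h_{uu}(\Gamma)e'|>\delta^{-1}|\Gamma_q-P(c)|\qquad\text{whenever }|e'-e|\le\varepsilon. \tag{6}$$

By Puiseux's theorem we may assume that, with $\delta=\rho^j$, the map $\Gamma$ is analytic in $(c,\xi,\rho)$ across $\rho=0$. At $\rho=0$ it equals $(P,U)$. The difference $\Gamma_q-P(c)$ either vanishes identically or equals $\rho^iB(c,\xi,\rho)$, with $B$ analytic and $B(\cdot,\cdot,0)\not\equiv0$. Fix $(c,\xi)$, requiring $B(c,\xi,0)\ne0$ in the second case.

Write $e=U_\xi\bar\xi$, and let $\partial$ be the derivative with respect to $\xi$ in the direction $\bar\xi$. Since $\partial P=0$, in both cases we have, as $\rho\to0$,
$$\partial\Gamma_q=O(|\Gamma_q-P(c)|),\qquad \partial\Gamma_u\to e .$$
Differentiating the identity $h_u(\Gamma)=0$ gives $h_{uu}\,\partial\Gamma_u=-h_{uq}\,\partial\Gamma_q$. Thus $e'=\partial\Gamma_u$ violates (6) for small $\rho$. ∎

## 4. Comparison of two accessory problems

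Let $q(t)$ be a $C^1$ curve and $u(t)$ a continuous curve on $[a,b]$. Let a scalar function $h(q,u)\in C^2$ and a vector function $F(q,u)\in C^1$ be defined near the curve $(q(t),u(t))$. Let $\sigma$ be a skew-symmetric form, possibly degenerate, on the target space of $F$. Put $R=-h_{uu}$, and assume that along the curve
$$h_u=0,\qquad F_q\dot q=0,\qquad (h_{uq}\dot q)\cdot e=\sigma(F_ue,F)\quad\text{for all }e. \tag{7}$$
For bounded measurable controls $(z,v)$, with $z$ scalar, define
$$\dot y=F_uv+zF,\quad y(a)=0,\qquad I(z,v)=\int_a^b\big(R(v,v)+\sigma(y,\dot y)\big)dt .$$

**Theorem 4.1.** *Suppose that $h,F$ are analytic, or that $u(t)$ is absolutely continuous. Suppose also that*
$$I(0,v)\ge-C|y(b)|^2\quad\text{for all }v. \tag{8}$$
*Let $(z,v)$ satisfy $\int_a^bz\,dt=0$. Then its endpoint $y(b)$ is attained by controls of the form $(0,\tilde v)$, and the infimum of $I(0,\tilde v)$ over all such controls does not exceed $I(z,v)$.*

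*Proof.* We show that the value function of the problem with $z=0$ also gives a lower bound when $z\ne0$. The use of a value function through its dissipation inequality is standard [15]. The difficulty is that this inequality holds only almost everywhere, while $u(t)$ may move on a null set of times.

*Step 1. The value function.* For large $M$ put
$$V_t(\chi)=\inf\Big\{M|y(a)|^2+\int_a^t\big(R(v,v)+\sigma(y,\dot y)\big)dt:\ \ \dot y=F_uv,\ \ y(t)=\chi\Big\},$$
where $y(a)$ is now free. Replacing $y$ by $y-y(a)$ decreases the integral by $\sigma(y(a),y(t))$. So (8), applied to $v$ extended by zero, bounds the integral below by $-C_1(|y(a)|^2+|y(t)|^2)$.

Take $M\ge C_1$. Then $V_t(\chi)+C_1|\chi|^2$ is the infimum of a nonnegative quadratic form over the fibers of a surjective linear map. Hence $V_t$ is a finite quadratic form. It is nonincreasing in $t$, since the control $v=0$ costs nothing.

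We change the time to make $V$ Lipschitz. The function
$$\mu(t)=t-a+\operatorname{tr}V_a-\operatorname{tr}V_t$$
is strictly increasing. Let $t(s)$, $0\le s\le\ell=\mu(b)$, be its continuous generalized inverse. Put $V(\mu(t))=V_t$. At a jump of $\mu$, interpolate $V$ affinely from $V_{t-0}$ to $V_t$ and from $V_t$ to $V_{t+0}$. Then $t(s)$ is nondecreasing, $V(s)$ is nonincreasing, and
$$s=t(s)-a+\operatorname{tr}V(0)-\operatorname{tr}V(s).$$
So both are Lipschitz. A prime will denote $d/ds$.

Call $s$ *ordinary* if it lies in none of the countably many closed intervals on which $t(s)$ is constant. For almost every $s$ and all $\chi,v$,
$$V'(\chi,\chi)+t'\big(2V(\chi,F_uv)-\sigma(\chi,F_uv)-R(v,v)\big)\le0. \tag{9}$$
At an ordinary point of differentiability, this follows by prolonging the trajectories in the definition of $V_t$ with the constant control $v$ for a short time. Inside the intervals of constancy, (9) just says that $V'\le0$.

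*Step 2. An auxiliary function.* Now let $y$ correspond to the given pair $(z,v)$. Put
$$\theta(t)=\int_a^tz\,dt,\qquad E(t)=\int_a^t\big(R(v,v)+\sigma(y,\dot y)\big)dt .$$
Regard $\pi=(V,y,\theta,E,q)$ as a Lipschitz function of $s$, and define
$$G(\pi,u)=V(\chi,\chi)+\theta\,\sigma(y,F)-E,\qquad \chi=y-\theta F(q,u).$$
We claim that the continuous function $\gamma(s)=G(\pi(s),u(t(s)))$ is nonincreasing.

Suppose that a vector $v^0$ satisfies, at the point under consideration,
$$h_{uq}\dot q+h_{uu}v^0=0. \tag{10}$$
By (7), this means that $R(v^0,e)=\sigma(F_ue,F)$ for all $e$. Put $\hat v=v-\theta v^0$. Using $F_q\dot q=0$, we obtain for almost every $s$
$$G_\pi\pi'+t'G_uv^0=V'(\chi,\chi)+t'\big(2V(\chi,F_u\hat v)-\sigma(y,F_u\hat v)+\theta\sigma(F_uv,F)-R(v,v)\big).$$
Substitute $y=\chi+\theta F$ and note that
$$\theta\,\sigma(F_u(v+\hat v),F)=R(v-\hat v,v+\hat v)=R(v,v)-R(\hat v,\hat v).$$
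The right side then becomes the left side of (9), with $\hat v$ in place of $v$. Therefore
$$G_\pi\pi'+t'G_uv^0\le0. \tag{11}$$

If $u(t)$ is absolutely continuous, so is $\gamma$, and $v^0=\dot u$ satisfies (10) for almost every $t$. Then (11) says that $\gamma'\le0$, and the claim follows.

*Step 3. The analytic case.* Cover the curve by finitely many closed boxes in the domain of $h$, and let $Z$ be the zero set of $h_u$ in their union. Let $S$ be one of the cells of Lemma 3.4, written as in (5). Let $T_S$ be the set of times at which the curve lies in $S$. Let $A$ be the set of ordinary $s<\ell$ for which $t(s)$ is a nonisolated point of $T_S$.

For $s\in A$ we have $\dot q=P'(c)\dot c$, because $c(t)$ consists of coordinates of $q(t)$. Differentiate the identity $h_u(P(c),U(c,\xi))=0$ in $c$ and in $\xi$. We find that $v^0=U_c\dot c$ satisfies (10), and that $Re=0$ for vertical $e$. Consequently,
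$$\sigma(F_ue,F)=R(v^0,e)=0\qquad\text{for vertical }e. \tag{12}$$

Next we show that at *every* $s_0\in A$,
$$2V(\chi,F_ue)=\sigma(\chi,F_ue)\qquad\text{for all }\chi\text{ and all vertical }e. \tag{13}$$
Otherwise there are $\chi$, a vertical $e$, and $c_0,\varepsilon>0$ such that
$$2V(\chi,F_ue')-\sigma(\chi,F_ue')\ge c_0$$
for all $s$ near $s_0$ and all $e'$ with $|e'-e|\le\varepsilon$.

For $s>s_0$ put $\tau=t(s)-t(s_0)$. This is positive because $s_0$ is ordinary. Since $u(t)$ is continuous and $q(t)$ is Lipschitz, Lemma 3.4 provides, for $s$ close to $s_0$, such an $e'$ with $R(e',e')\le C_2\tau$. Substituting $v=c_0e'/(2C_2\tau)$ in (9) gives
$$-V'(\chi,\chi)\ge\frac{c_0^2}{4C_2}\,\frac{\tau'}{\tau}$$
almost everywhere in a right neighborhood of $s_0$. The right side is not integrable there, whereas $V$ is Lipschitz. This proves (13).

Return to $\chi=y-\theta F$. By (13) and (12), for $s\in A$ and vertical $e$,
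$$G_ue=-2\theta V(\chi,F_ue)+\theta\sigma(y,F_ue)=\theta^2\sigma(F,F_ue)=0 .$$
The coordinates $c$ are among the coordinates of $\pi$, so Lemma 3.2 applies to the analytic function $G(\pi,U(c,\xi))$. It splits $A$ into countably many sets on which $\gamma$ is Lipschitz, with derivative
$$G_\pi\pi'+G_uU_cc'=G_\pi\pi'+t'G_uv^0 .$$
By (11), this derivative is nonpositive almost everywhere.

The sets $A$ of all the cells cover $[0,\ell]$, except for countably many points and the intervals of constancy of $t(s)$. On those intervals only $V$ changes, so $\gamma$ is Lipschitz and nonincreasing there. Lemma 3.1 now proves the claim.

*Step 4. Removal of the penalty.* Since $\gamma(0)=0$ and $\theta(b)=0$, the claim gives
$$V_b(y(b))\le I(z,v)\qquad\text{for all large }M.$$
Choose controls $v_M$ and initial points $y_M$ that realize $V_b(y(b))$ to within $1/M$. The lower bound of Step 1 forces $y_M\to0$ as $M\to\infty$. Started from zero, the control $(0,v_M)$ reaches $y(b)-y_M$, and $\limsup I(0,v_M)\le I(z,v)$.

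The endpoints attainable with $z=0$ form a subspace of a finite-dimensional space, so $y(b)$ is one of them. On this subspace the infimum of $I(0,\cdot)$ with a prescribed endpoint is a finite quadratic form, by (8). It is therefore continuous, and the theorem follows. ∎

## 5. Quadratic conditions for problem A

**Theorem 5.1 (Elimination of time variations).** *Assume A1–A3 and either (an) or (ac). Let $\lambda^1,\dots,\lambda^N$, $N\ge1$, belong to the convex cone generated by $\Lambda$, and let each $\Omega[\lambda^i]$ have finite index on $W_\varnothing$. Then for any finitely many $\bar w^j\in W$ and any $\varepsilon>0$, there are $\bar w^j_\varepsilon\in W_\varnothing$ with the same vectors $\bar p$ as $\bar w^j$, such that*
$$\big|\Omega[\lambda^i](\bar w^j_\varepsilon,\bar w^{j'}_\varepsilon)-\Omega[\lambda^i](\bar w^j,\bar w^{j'})\big|<\varepsilon\qquad\text{for all }i,j,j'.$$

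*Proof.* Make the reduction of Section 2 on every $\Delta_k$. Variations that are polynomial on each $\Delta_k$ are dense in $W$. Since $\bar p$ is finite-dimensional, they are also dense among the variations with a prescribed $\bar p$. So we may assume that all $\bar w^j$ are of this kind.

Add $\lambda^0=\lambda^1+\dots+\lambda^N$ to the list of multipliers; its form also has finite index. Fix $\Delta_k=[a,b]$, and let $J_i$ be the form $J$ of $\lambda^i$. We write $(z,v)$ for the variation on $[a,b]$ with $\bar z=z$, $\bar u=v$, $\bar x(a)=0$. Let $z^j$ be the component $\bar z$ of $\bar w^j$ minus its mean value over $[a,b]$.

Each $J_i$ has finite index on the variations $(0,v)$. Indeed, those with $\bar x(b)=0$ have finite codimension and extend by zero to elements of $W_\varnothing$. Choose for each $J_i$ a negative subspace of maximal dimension, spanned by polynomial variations $(0,v)$. Let $\mathcal F$ be the finite family consisting of

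- bases of these negative subspaces;
- the restrictions of the $\bar w^j$ to $[a,b]$;
- the variations $(z^j,0)$.

Form a vector $F$ from the functions $Y$ for all $\lambda^i$, and the functions $L$ for all $\lambda^i$ and all $\omega_1\in\mathcal F$. Collect all their parameters in one vector $q$. For a given $i$, let $h$ be the Pontryagin function of $\lambda^i$, and let $\sigma$ act on the block $Y$ of $\lambda^i$. Then (2) gives (7). Let $I_i$ be the corresponding functional of Section 4.

The state $y$ is the same for all $i$. By (3) and (4):

(i) $J_i-I_i$ is a quadratic form in $y(b)$;

(ii) $\bar x(b)$ and the numbers $J_i(\omega_1,(z,v))$, $\omega_1\in\mathcal F$, are linear functions of $y(b)$.

Split $(0,v)$ into its component in the negative subspace of $J_i$ and a $J_i$-orthogonal remainder. On the remainder $J_i\ge0$, by maximality. The first component is a linear function of $y(b)$, by (ii). Together with (i), this proves (8) for every $i$.

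Theorem 4.1 and (8) now show that each $J_i$ is nonnegative on the subspace
$$\mathcal N=\Big\{(z,v)\in L_\infty:\ \int_a^bz\,dt=0,\ \ y(b)=0\Big\}.$$
Fix $\delta>0$. Apply Theorem 4.1 with $i=0$ to $(z^j,0)$, and use (i). We get $v^j$ such that
$$\omega^j:=(z^j,-v^j)\in\mathcal N,\qquad J_0((0,v^j))\le J_0((z^j,0))+\delta .$$
By (ii), $\omega^j$ is $J_i$-orthogonal to $\mathcal F$ for every $i$. Since $(0,v^j)=(z^j,0)-\omega^j$, the last inequality reads $J_0(\omega^j)\le\delta$.

But $J_0=J_1+\dots+J_N$, and all the summands are nonnegative on $\mathcal N$. By the Cauchy–Schwarz inequality,
$$|J_i(\omega^j,\omega^{j'})|\le\delta\qquad\text{for all }i,j,j'.$$

The state component of $\omega^j$ vanishes at $a$ and $b$. Concatenate the $\omega^j$ over all $\Delta_k$ and subtract the result from $\bar w^j$. The difference belongs to $W_\varnothing$ and has the same $\bar p$. The cross terms vanish by orthogonality, so the bilinear forms change by at most $\nu\delta$. ∎

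**Corollary 5.2.** *Assume A1–A3 and either (an) or (ac). For every $\lambda\in\Lambda$ and every subspace $\Pi$ of vectors $\bar p$, the form $\Omega[\lambda]$ has the same index on $\{\bar w\in W:\bar p\in\Pi\}$ and on $\{\bar w\in W_\varnothing:\bar p\in\Pi\}$.*

*Proof.* If the second index is infinite, so is the first. Otherwise the index on $W_\varnothing$ is finite. Apply Theorem 5.1 to a basis of any finite-dimensional negative subspace of the first space. For small $\varepsilon$, the new variations have a negative definite Gram matrix. ∎

To handle a nonunique multiplier, we must discard the forms of infinite index. The following lemma is a case of the index theorems of Milyutin [11] and Arutyunov [5]. We include a proof by the penalty method of [5].

**Lemma 5.3.** *Let $Q_1,\dots,Q_N$ be quadratic forms on a vector space, and let $c_1,\dots,c_N$ be numbers such that $\max_i(c_i+Q_i(v))\ge0$ for all $v$. Then there are $\mu_i\ge0$ with $\sum\mu_i=1$ such that $\sum\mu_ic_i\ge0$ and $\sum\mu_iQ_i$ has index at most $N$.*

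*Proof.* Fix a finite-dimensional subspace $E$, a Euclidean norm on it, and $\varepsilon>0$. Let $v$ minimize
$$\tfrac12\sum_i(c_i+\varepsilon+Q_i(v))_+^2+\varepsilon^2|v|^2$$
over $E$. Put $\mu_i=(c_i+\varepsilon+Q_i(v))_+$. By hypothesis, $\sum\mu_i\ge\varepsilon$.

Variation along $v$ gives $\sum\mu_iQ_i(v)\le0$. Hence
$$\sum\mu_i(c_i+\varepsilon)=\sum\mu_i^2-\sum\mu_iQ_i(v)\ge0.$$
The second order condition gives $\sum\mu_iQ_i(e)+\varepsilon^2|e|^2\ge0$ for all $e\in E$ with $Q_1(v,e)=\dots=Q_N(v,e)=0$.

Normalize $\mu$ and let $\varepsilon\to0$. A limit point has the required properties on $E$. The sets of such $\mu$ are compact and decrease as $E$ increases, so they have a common point. ∎

**Theorem 5.4 (Fictitious points add nothing).** *Assume A1–A3 and either (an) or (ac). If $(C_\varnothing)$ holds, then*
$$\max_{\lambda\in\Lambda}\Omega[\lambda](\bar w)\ge0\qquad\text{for all }\bar w\in\mathcal K .$$
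*In particular, all the conditions $(C_\Theta)$ are equivalent.*

*Proof.* Let $\lambda_1,\dots,\lambda_N\in\Lambda$ generate the cone of multipliers, and put $\Omega_i=\Omega[\lambda_i]$. The inequality $\max_\Lambda\Omega[\lambda](\bar w)\ge0$ is equivalent to $\max_i\Omega_i(\bar w)\ge0$. For $\mu$ in the unit simplex write $\Omega_\mu=\sum\mu_i\Omega_i$. Let $\mathcal M$ be the set of those $\mu$ for which $\Omega_\mu$ has finite index on $W_\varnothing$.

Take any $\hat w\in\mathcal K\cap W_\varnothing$. The variations $v\in W_\varnothing$ that have $\bar p=0$ and are orthogonal to $\hat w$ for all $\Omega_i$ form a subspace of finite codimension. For such $v$ we have $\hat w+v\in\mathcal K$, and therefore
$$\max_i\big(\Omega_i(\hat w)+\Omega_i(v)\big)\ge0.$$
By Lemma 5.3, $\Omega_\mu(\hat w)\ge0$ for some $\mu\in\mathcal M$. In particular, $\mathcal M\ne\varnothing$.

Now let $\bar w\in\mathcal K$. Apply Theorem 5.1 to $\bar w$ and a maximal linearly independent subset of $\mathcal M$. We obtain $\bar w_\varepsilon\in\mathcal K\cap W_\varnothing$ such that $\Omega_\mu(\bar w_\varepsilon)\to\Omega_\mu(\bar w)$ as $\varepsilon\to0$. The convergence is uniform on the bounded set $\mathcal M$. Hence
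$$\max_i\Omega_i(\bar w)\ \ge\ \sup_{\mu\in\mathcal M}\Omega_\mu(\bar w)\ =\ \lim_{\varepsilon\to0}\,\sup_{\mu\in\mathcal M}\Omega_\mu(\bar w_\varepsilon)\ \ge\ 0.$$
The last assertion follows from Corollary 3.3 and the inclusions $W_\varnothing\subset W_\Theta\subset W$. ∎

**Remark 1.** The closest earlier result known to us is due to Agrachev and Beschastnyi [1], [2, Remark 1.3]. They observe that time variations do not contribute to the index when the reference control is $C^2$, and they use these variations for less regular controls. Case (ac) is a mild extension of their observation. Corollary 5.2 under (an) replaces $C^2$ regularity of the control by continuity.

The effect of time variations at jumps of the control is studied in the theory of broken extremals [12] and, for piecewise regular extremals, in [3]. Dmitruk and Samylovskiy [9] define the extended weak minimum through Lipschitz changes of time. They note that for a continuous control it is the usual weak minimum. The next section shows that the corresponding quadratic conditions can nevertheless differ.

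**Remark 2.** Arutyunov and Okoulevitch [6] sharpen the necessary condition by keeping only multipliers of bounded index. By Corollary 5.2, under (an) or (ac) fictitious points do not change any set of multipliers defined by an index bound on a subspace $\{\bar p\in\Pi\}$.

**Remark 3.** The construction treats each $\Delta_k$ separately. So the results of this section also hold for problem $B$ of [8], where $f$ and $g$ change from one interval to the next. We make no claim about controls with infinitely many discontinuities, or about mixed inequality constraints.

## 6. Example

Let $\mathcal C\subset(0,1)$ be a compact nowhere dense set of positive measure. Choose $T\in C^\infty(\mathbb R)$ such that $T(0)=0$, $T(1)=1$, and $T'\ge0$ vanishes exactly on $\mathcal C$. Then $T$ is strictly increasing. Let $P$ be a primitive of $e^{T}$; it is smooth and strictly convex. Put
$$u^0=T^{-1}\ \text{ on }[0,1],\qquad x_*=\int_0^1u^0dt .$$
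For $\kappa>0$ consider the problem
$$\int_0^1\big(P(u)-e^tu\big)dt-\frac\kappa2\big(x(1)-x_*\big)^2\to\min,\qquad \dot x=u,\quad x(0)=0. \tag{14}$$
Taking the integral as a second state variable turns (14) into a problem $A$. It has $\nu=1$, $C^\infty$ data, and no mixed constraints. The control $u^0$ is continuous and increasing.

**Theorem 6.1.** *There are numbers $\kappa_0>\kappa_1>\kappa_2>\dots$ with limit $\kappa_\infty>0$ such that, for the control $u^0$ in problem (14):*

a) *the conditions $(C_\Theta)$ hold for all $\Theta$ with at most $N$ points if and only if $\kappa\le\kappa_N$;*

b) *$u^0$ gives a weak minimum if $\kappa<\kappa_\infty$, and does not if $\kappa>\kappa_\infty$.*

Thus, for $\kappa_{N+1}<\kappa\le\kappa_N$, no choice of $N$ fictitious points detects that the process is not optimal, while a suitable choice of $N+1$ points does.

*Proof.* **The multiplier.** Since $P'(u^0)=e^t$, we have
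$$d\big(P(u^0)-e^tu^0\big)=-e^tu^0dt. \tag{15}$$
It follows that the multiplier is unique up to a positive factor and satisfies $H\equiv0$. It is given by
$$\alpha_0=1,\qquad \psi_x=0,\qquad H=e^tu-P(u)+\psi_t .$$

**The quadratic form.** Write $\theta=\bar t$. On the critical cone, $\theta(0)=\theta(1)=0$, the initial state variations vanish, and $\bar u\in L_2$ is free. The first variation of the cost vanishes automatically, by (15).

Put $R(t)=P''(u^0(t))$. This function is positive outside the null set $T(\mathcal C)$. The measure $du^0$ is the image of Lebesgue measure under $T$, so
$$du^0=\frac{e^t}{R}\,dt+d\mu .$$
Here $\mu$ is a nonzero measure without atoms, supported in $T(\mathcal C)\subset(0,1)$. In particular, $1/R$ is integrable.

Formula (1) gives
$$\Omega=\int_0^1\big(R\bar u^2-2e^t\theta\bar u-u^0\,(e^t\theta^2)^{\displaystyle\cdot}\,\big)dt-\kappa\,\bar x(1)^2,\qquad \bar x(1)=\int_0^1(\bar u+\dot\theta u^0)\,dt .$$
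Integrate by parts and put $v=\bar u-\theta e^t/R$. Then
$$\Omega=\int_0^1Rv^2dt+\int e^t\theta^2d\mu-\kappa\Big(\int_0^1v\,dt-\int\theta\,d\mu\Big)^2. \tag{16}$$
For fixed $\theta$, the function $v$ runs over a dense subset of $L_2(R\,dt)$. On that space the functional $\int v\,dt$ has squared norm $\int dt/R$.

In the space $L_2(e^td\mu)$ we have $\int\theta\,d\mu=\langle\theta,\chi\rangle$, where $\chi=e^{-t}$. Let $S_N$ be the set of continuous piecewise affine functions that vanish at $0$ and $1$ and have at most $N$ interior nodes. Put $d_N=\operatorname{dist}(\chi,S_N)$.

The set $S_N$ is closed under multiplication by scalars. So the supremum of $\langle\theta,\chi\rangle^2$ over $\theta\in S_N$ with $\|\theta\|\le1$ equals $\|\chi\|^2-d_N^2$. By the Cauchy–Schwarz inequality, (16) is nonnegative for all $\bar u$ and all $\theta\in S_N$ exactly when $\kappa\le\kappa_N$, where
$$\frac1{\kappa_N}=\frac1{\kappa_\infty}-d_N^2,\qquad \frac1{\kappa_\infty}=\int_0^1\frac{dt}{R}+\|\chi\|^2=\int_0^1e^{-t}du^0 .$$

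**Strict monotonicity.** The union of the $S_N$ is dense, so $d_N\to0$.

Next, $d_N>0$. Fix $N+1$ disjoint open intervals of positive $\mu$-measure. Every $\theta\in S_N$ is affine on one of them. On each of them $\chi$ has positive distance from the affine functions, because $\chi$ is strictly convex and $\mu$ has no atoms.

Now take a minimizing sequence $\theta_j\in S_N$ for $d_N$. After rescaling $\theta_j$, we may assume that $r_j=\chi-\theta_j$ is orthogonal to $\theta_j$. Then $\langle r_j,\chi\rangle=\|r_j\|^2\ge d_N^2$. Hence a subsequence of $r_j$ converges weakly to some $r\ne0$.

The span of $S_1$ is dense, so there is $\tau\in S_1$ with $\|\tau\|=1$ and $\langle r,\tau\rangle\neq0$. Since $\theta_j+\langle r_j,\tau\rangle\tau\in S_{N+1}$, we get
$$d_{N+1}^2\le d_N^2-\langle r,\tau\rangle^2<d_N^2 .$$
This proves a) and the assertions about the sequence $\kappa_N$.

**The true threshold.** If $\kappa>\kappa_\infty$, some necessary condition $(C_\Theta)$ fails, so there is no weak minimum.

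Let $\kappa<\kappa_\infty$, and let $P^*$ be the convex conjugate of $P$. For any control $u$ put $s=x(1)-x_*$. By Young's inequality, for small $\rho$ the increment of the integral in (14) is at least $\rho s-\Psi(\rho)$, where
$$\Psi(\rho)=\int_0^1\big(P^*(e^t+\rho)-P^*(e^t)-\rho u^0\big)dt .$$
With the continuous function $\Gamma=(P')^{-1}$,
$$\Psi'(\rho)=\int_{1+\rho}^{e+\rho}\frac{\Gamma(\xi)}{\xi-\rho}\,d\xi-x_* .$$
Hence $\Psi(0)=\Psi'(0)=0$, and integration by parts gives
$$\Psi''(0)=\int_1^e\frac{d\Gamma(\xi)}{\xi}=\frac1{\kappa_\infty}.$$
Take $\rho=\kappa_\infty s$. The increment of the cost is then at least $\frac12(\kappa_\infty-\kappa)s^2+o(s^2)$, which is nonnegative for small $s$. This proves b). ∎

Formula (16) shows what the fictitious points detect: the singular part $\mu$ of $du^0$, which is absent from the form when $\theta=0$. By Theorem 5.4, an analytic system admits no such effect, however irregular its continuous control may be.
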